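# The Parallel Time of Non-Smooth Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the training of SVMs, and of other regularized linear predictors with an $L$-Lipschitz loss, can be parallelized. If a good predictor has predictions bounded by $B$, then accuracy $\epsilon$ is reached in $O(\sqrt{LB/\epsilon})$ parallel iterations, whatever the sample size, dimension, regularization and spectral norm. If only the $p$-th moment of the predictions is bounded, $p\ge2$, the exponent is $p/(2p-2)$. No algorithm with polynomially many processors improves any of these exponents, unless exponential time can be simulated in quasi-polynomial space. The case $p=2$ shows that accelerated mini-batch methods depend optimally on the spectral norm.

## 1 Introduction

Linear predictors are usually trained by stochastic methods, and these are usually parallelized by mini-batching. Takáč, Richtárik and Srebro [1] analyzed this approach for stochastic dual coordinate ascent (SDCA) on distributed data. For an $L$-Lipschitz loss, $n$ examples, regularization $\lambda$ and mini-batch size $b$, their iteration bound is
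$$\tilde O\Big(\frac nb+\Big(\frac1b+\sigma^2\Big)\frac{L^2}{\lambda\epsilon}\Big),$$
where $\sigma$ is the normalized spectral norm of the data. The term $\sigma^2L^2/(\lambda\epsilon)$ remains however many processors are added. Smoothing [2] and accelerated mini-batch methods [3] reduce it to its square root.

Does this floor belong to the problem, or only to the methods? Oracle lower bounds [4, 5] cannot tell, because they restrict access to the data. For least squares the floor is an artifact, since a matrix can be inverted in polylogarithmic parallel time [6]. The classical hardness of linear programming [7] does not settle the matter either, as it relies on exponentially fine accuracy. Long and Servedio [8] raised a similar question for large-margin classification.

We show that the answer is governed by the tails of the predictions $x_i^Tw$. When they are bounded, a new algorithm solves the non-smooth problem at the rate $1/T^2$ normally associated with smooth ones. It inverts logarithmically many matrices and otherwise uses matrix-vector products and coordinatewise updates. When only a second moment is bounded, which is all that the spectral norm provides, the rate is $1/T$. Intermediate moments give intermediate rates.

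We then show that all these rates are optimal among algorithms that read the data in full and process it in any way. This holds already for the hinge loss, unit-norm examples and constant accuracy. An unconditional statement of this kind would separate $\mathsf P$ from $\mathsf{NC}$. Ours assumes that $\mathsf{EXP}\not\subseteq\mathsf{DSPACE}(N^{O(\log N)})$. For comparison, Williams's simulation of time $t$ uses space $O(\sqrt{t\log t})$ [9].

## 2 Setup and Preliminaries

Given $\lambda>0$ and a matrix $X$ with rows $x_1,\dots,x_n\in\mathbb R^d$, we minimize
$$\mathcal P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2.\tag{P}$$

**Assumptions on the loss.** Each $\phi_i$ is convex and $L$-Lipschitz. The hinge loss is $\phi_i(z)=(1-z)_+$, with the label absorbed into $x_i$.

**Assumptions on the data.** We write $\sigma^2=\|X\|^2/n$, which for unit-norm examples is the parameter of [1]. Fix $p\in[2,\infty]$, rational if finite, and put
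$$|Xw|_p=\Big(\frac1n\sum_i|x_i^Tw|^p\Big)^{1/p},\qquad e_p=\frac p{2p-2},$$
with $|Xw|_\infty=\max_i|x_i^Tw|$ and $e_\infty=1/2$. We call $w$ *$(\epsilon,B,p)$-optimal* if
$$\mathcal P(w)\le\mathcal P(\bar w)+\epsilon\quad\text{for every }\bar w\text{ with }|X\bar w|_p\le B.$$

**Parallel time.** A parallel algorithm is a family of bounded fan-in Boolean circuits. The family is indexed by the input length $N$ and by an integer upper bound $K$ on the relevant problem parameter. The circuits have size $(NK)^{O(1)}$ and are constructible in space $\log^{O(1)}(NK)$. The algorithm has *parallel time* $\tilde O(f(K))$ if their depth is at most $f(K)\log^{O(1)}(NK)$.

## 3 Reweighted Splitting

We first normalize $L=B=1$. To do so, replace $x_i$ by $x_i/B$ and $\phi_i(z)$ by $\phi_i(Bz)/(LB)$, and divide $\lambda$ and $\epsilon$ by $LB$.

Next, interpolate $\phi_i$ linearly on a grid of mesh $\epsilon$ covering $[-n^{1/p},n^{1/p}]$, and continue with slope $-1$ to the left and $+1$ to the right. The new loss is at least $\phi_i$ everywhere. It is at most $\phi_i+\epsilon/2$ on this interval, which contains every prediction of every competitor $\bar w$. Up to an additive constant, it is a convex combination of functions $|z-c|$. For the hinge loss at most three are needed.

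It therefore suffices to reach accuracy $\epsilon/2$ for
$$F(w)=\mathbb E_\pi|r(w)|+\frac\lambda2\|w\|^2,\qquad r_j(w)=x_j^Tw-c_j.\tag{1}$$
Here $j$ ranges over copies of the examples, and $\mathbb E_\pi$ averages with weights $\pi_j>0$. The copies of each example have total weight $1/n$. Operations on vectors indexed by $j$ are coordinatewise.

Iteratively reweighted least squares [10] uses the bound $|r|\le r^2/(2\rho)+\rho/2$, with $\rho$ the magnitude of the current residual. It can stall when $\rho_j$ is tiny and the competitor's residual is not. We avoid this in two ways:

- We replace the sign of $u$ by $u/(|u|+\mu)$, as a logarithmic barrier would.
- We freeze $\rho$ for a phase of Peaceman–Rachford splitting [11], and build the next $\rho$ from the *average magnitude* of the inner iterates.

Together, these keep $\mathbb E_\pi[|r(\bar w)|/\rho]$ bounded for every competitor that has not yet been beaten. Below, $\mathrm{clip}_\Lambda$ is projection onto $[-\Lambda,\Lambda]$.

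> **Algorithm 1** (reweighted splitting)
>
> 1. Set $w^{(0)}=0$ and $\rho^{(0)}=|c|+1$.
> 2. For $k=0,1,\dots$, while $\mu_k:=(3/4)^k>\epsilon/16$:
>    - Set $\mu=\mu_k$, $\rho=\rho^{(k)}$, $\Lambda=\lceil\mu^{-1/(p-1)}\rceil$ and $T=\lceil4\sqrt{\Lambda/\mu}\,\rceil$.
>    - Set $y_0=\mathrm{clip}_\Lambda(c)-c+T\,r(w^{(k)})$.
>    - For $t=0,\dots,T-1$:
>      - solve $u_t+T\rho\,u_t/(|u_t|+\mu)=y_t$ for $u_t$, in parallel over coordinates;
>      - set $v_t=\arg\min_v\ \frac\lambda2\|v\|^2+\mathbb E_\pi\big[(r(v)-2u_t+y_t)^2/(2T\rho)\big]$;
>      - set $y_{t+1}=y_t+2(r(v_t)-u_t)$.
>    - Set $w^{(k+1)}=\frac12\big(w^{(k)}+\frac1T\sum_tv_t\big)$.
>    - Set $\rho^{(k+1)}=\frac12\big(\mu+\frac1T\sum_t|u_t|+\big|r(w^{(k)})+\frac{y_T-y_0}{2T}\big|\big)$.
> 3. Return the iterate $w^{(k)}$ with the smallest value of $F$.

The scalar equation has a unique solution, given by the quadratic formula. Computing $v_t$ is a weighted ridge regression whose matrix is fixed throughout the phase.

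## 4 Encoding a Circuit as a Subspace

### 4.1 Motivation

For the lower bound we turn a circuit of depth $D$ into a training problem. The obvious convex relaxation can double its error at every layer. We instead track a short random fingerprint of each layer and make the errors add up. Each step will lose $2^{-\ell}$, so we need $2^\ell\approx D$.

The exact exponent requires two further properties. The loss charges only an $\ell_1$ norm, so the argument must work for *signed* measures. Also, each measure that is charged may have only $O(4^\ell)$ coordinates. Both properties come from the inner product function over $\mathbb F_2$, whose $4^\ell$ Fourier coefficients all equal $\pm2^{-\ell}$.

### 4.2 Tables and Links

Consider a circuit of depth $D\ge1$ whose $W$ nodes are constants and NAND gates. Pad it so that $W\ge16$ is a power of two. Put $m=2\log_2W$, let $\ell$ be the least positive integer with $2^\ell\ge1792\,m\ell^4(D+1)$, and set $Q=4^{\ell+1}$. Then
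$$\ell=O(\log(Dm)),\qquad Q\le D^2\log^{O(1)}W.\tag{2}$$

A *seed* $\omega$ consists of $6m$ independent uniform matrices in $\mathbb F_2^{\ell\times2\ell}$. A *table* is a function from seeds to bit strings of a fixed length, and it may involve the values of the gates. An object is *known* if it is computable from the seed and the description of the circuit in space $\log^{O(1)}W$.

**Definition 1 (Links).** Two tables can be joined in two ways.

- A *relabeling link* joins $\Gamma$ and $\Gamma'$ if $\Gamma'(\omega)=\psi_\omega(\Gamma(\omega))$ for known injective maps $\psi_\omega$. Its cost is zero.
- A *hashing link* joins $(Z,RY)$ and $(Z,Y)$. Here $R$ is one of the seed matrices, $Y$ is a matrix that does not depend on $R$, and $Z$ is affine in $R$ when the rest $\omega^-$ of the seed is fixed. Its cost is the number of entries of $Y$.

Links may be traversed in either direction. Lemma 6 gives a chain of links of total cost $H\le2^\ell/16$. It runs from a known table $\Gamma_0$ to a table whose first bit is the output of the circuit.

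For a hashing link, let $\Theta$ be the $\mathbb F_2$-vector space of all pairs $\theta=(Z_\theta,Y_\theta)$ of the appropriate shape. Thus $Z_\theta$ is an affine function of $R$ and $Y_\theta$ is a matrix. The actual tables determine an element $\theta^*(\omega^-)\in\Theta$.

### 4.3 Computing the Subspace

We write $\psi_*z$ for the image of a signed measure $z$ under a map $\psi$. Introduce the following real variables:

- a scalar $t$;
- for each table $\Gamma$ in the chain and each $\omega$, a signed measure $z_{\Gamma,\omega}$ on strings of the table's length;
- for each hashing link and each $\omega^-$, a signed measure $\zeta_{\omega^-}$ on $\Theta$.

Impose these homogeneous linear constraints:

1. $z_{\Gamma_0,\omega}$ is $t$ times the point mass at $\Gamma_0(\omega)$.
2. For a relabeling link, $z_{\Gamma',\omega}=(\psi_\omega)_*z_{\Gamma,\omega}$.
3. For a hashing link, the measures of its two tables at $\omega=(\omega^-,R)$ are the images of $\zeta_{\omega^-}$ under $\theta\mapsto(Z_\theta(R),RY_\theta)$ and $\theta\mapsto(Z_\theta(R),Y_\theta)$.
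4. The measures of the last table vanish on strings whose first bit is $1$.

Lemma 5 attaches to each hashing link some known linear maps $\tau_{\iota,\xi}:\Theta\to\mathbb F_2^{2\ell+2}$. They are indexed by an entry $\iota$ of $Y$ and an auxiliary bit string $\xi$. Pad all the strings $\xi$ to a common length.

For each hashing link and each $(\iota,\omega,\xi)$, form the *block*
$$\tfrac Q2\,(\tau_{\iota,\xi})_*\zeta_{\omega^-}\in\mathbb R^Q.$$
Let $s\in\mathbb R^{n_0}$ be the concatenation of all blocks. Our subspace $\mathcal V$ consists of the pairs $(t,s)$ that arise from solutions of the constraints.

## 5 Convergence Guarantees and Lower Bounds

We now state the main results. The appendices contain the proofs.

**Theorem 2 ($L$-Lipschitz Loss).** *For every $X$, every $\lambda>0$ and every $0<\epsilon\le LB$, Algorithm 1 returns an $(\epsilon,B,p)$-optimal point. It uses $O(1+\log(LB/\epsilon))$ phases and a total of*
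$$O\big((LB/\epsilon)^{e_p}\big)$$
*inner iterations, with absolute constants. For rational data and explicitly given piecewise linear losses, it can be implemented in parallel time $\tilde O((LB/\epsilon)^{e_p})$.*

**Theorem 3 (Hinge Loss, Arbitrary Algorithms).** *Consider (P) with the hinge loss, unit-norm examples and $\epsilon=1/24$. Suppose that for some constant $\eta<1$ there is a parallel algorithm that does either of the following:*

1. *it returns $w$ with $\mathcal P(w)\le\min\mathcal P+\epsilon$ in parallel time $\tilde O((\sigma^2/\lambda)^{\eta/2})$;*
2. *for some $p$, it returns an $(\epsilon,B,p)$-optimal point in parallel time $\tilde O(B^{\eta e_p})$.*

*Then*
$$\mathsf P\subseteq\mathsf{DSPACE}\big(2^{O((\log\log N)^2)}\big)\qquad\text{and}\qquad\mathsf{EXP}\subseteq\mathsf{DSPACE}\big(N^{O(\log N)}\big).$$
*If the algorithm is randomized, with success probability at least $1/2$, the conclusion is instead that every language in $\mathsf P$ has non-uniform circuits of depth $2^{O((\log\log N)^2)}$.*

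## 6 Guarantees and Speedups for Specific Data Assumptions

**Bounded predictions.** At $p=\infty$ the optimal exponent of $LB/\epsilon$ is $1/2$. The examples need not be bounded or well spread. With distributed data, each phase aggregates one $d\times d$ matrix. Each inner iteration aggregates one vector in $\mathbb R^d$, as an iteration of distributed SDCA does.

**Spectral norm.** For $\|x_i\|\le1$, smoothing followed by the mini-batch method of [3] takes
$$\tilde O\Big(\frac nb+\frac1b\sqrt{\frac{nL^2}{\lambda\epsilon}}+\sqrt{\frac{\sigma^2L^2}{\lambda\epsilon}}\Big)$$
iterations. By Theorem 3, the exponent in the last term is optimal. The hard instances have $\sigma^2=2/n$, almost the best possible spread. Replicating the examples changes neither $\mathcal P$ nor $\sigma^2$, so the lower bound also holds under the restriction $\lambda\ge1/\sqrt n$.

**Smooth loss.** The Moreau envelope of the hinge with parameter $\gamma$ is $(1/\gamma)$-smooth and lies within $\gamma/2$ below the hinge. Taking $\gamma=1/24$ and accuracy $1/48$ therefore extends the lower bound to the smooth rate $\sqrt{\sigma^2/(\lambda\gamma)}$.

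**Scope.** The lower bounds are conditional and concern exponents. The hard instances have quasi-polynomial size, so they do not exclude parallel times that grow as a small power of $n$ or of $1/\lambda$. Algorithm 1 reduces parallel time, and its matrix inversions may cost more total work than a stochastic method.

## 7 Comparison with Earlier Work

**Algorithms.** Interior point methods need about $\sqrt d$ linear solves [12]. Reweighting methods for $\ell_1$ and $\ell_\infty$ regression need about $n^{1/3}$ at constant relative accuracy [13, 14]. The best dimension-free exponent we know in the literature is $2/3$. It comes from ball acceleration [15] applied to a smoothed loss, and it requires $B$ to bound $\|\bar w\|\max_i\|x_i\|$. See also [16] for recent work on parallel classification.

The closest results concern flows in graphs. Lee, Rao and Srivastava [17] combine acceleration with least-squares projections. For unit-capacity flows on $M$ edges, the method of [18] has the same trade-off as our $p=\infty$ bound at $\epsilon=M^{-2/3}$. Each of its steps, however, calls a non-quadratic solver specific to graphs.

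Splitting was combined with a barrier in [19], and the telescoping identity (4) is standard [20]. What Algorithm 1 adds is the update of $\rho$ and the invariant it maintains.

**Lower bounds.** Our chain uses tree hashing [21] and a version of the sum-check protocol [22], applied layer by layer as in [23]. Hardness for linear programs from no-signaling proofs [24] appears in [25]. Qualitative hardness at low accuracy can also be extracted from the small-space verifiers of Fortnow and Lund [26], with a polynomial loss in the parameters. Lemma 5 is what removes that loss.

## References

1. M. Takáč, P. Richtárik, N. Srebro. Distributed mini-batch SDCA. arXiv:1507.08322, 2015.
2. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
3. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
4. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
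5. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
6. L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.
7. D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 1979.
8. P. Long, R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.
9. R. Williams. Simulating time with square-root space. *STOC*, 2025.
10. I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.*, 2010.
11. P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
12. Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.
13. H. H. Chin, A. Mądry, G. Miller, R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.
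14. A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. *ICML*, 2019.
15. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
16. I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
17. Y. T. Lee, S. Rao, N. Srivastava. A new approach to computing maximum flows using electrical flows. *STOC*, 2013.
18. T. Kathuria, Y. P. Liu, A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*, 2020.
19. T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.*, 2021.
20. D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 2016.
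21. M. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. *JCSS*, 1981.
22. C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
23. S. Goldwasser, Y. T. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. *JACM*, 2015.
24. Y. T. Kalai, R. Raz, R. Rothblum. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.
25. Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.
26. L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. *Theoret. Comput. Sci.*, 1993.
27. S. Cook. A taxonomy of problems with fast parallel algorithms. *Inform. Control*, 1985.
28. A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.

## A Technical Results

For a fixed competitor $\bar w$ in (1), write $\bar r=r(\bar w)$ and $\bar z=\bar r+c$. Define
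$$\Psi_k=\mathbb E_\pi\rho^{(k)}+\frac\lambda2\|w^{(k)}\|^2-F(\bar w),\qquad M_k=\mathbb E_\pi\frac{|\bar r|}{\rho^{(k)}}.$$

**Lemma 4 (Progress in one phase).** *Suppose $\rho^{(k)}>0$ and $\rho^{(k)}\ge|r(w^{(k)})|$. Then $\rho^{(k+1)}\ge|r(w^{(k+1)})|+\mu/2$ and*
$$\Psi_{k+1}+\frac\mu4M_{k+1}\le\frac12\Psi_k+\mu+\frac1{4T^2}\,\mathbb E_\pi\frac{(\mathrm{clip}_\Lambda(c)-\bar z)^2}{\rho^{(k)}}.\tag{3}$$

**Lemma 5 (Error of a hashing link).** *For each hashing link there are known linear maps $\tau_{\iota,\xi}:\Theta\to\mathbb F_2^{2\ell+2}$ and a function $\chi$ with $|\chi|\le2^{-\ell}$ such that, for all $\theta\in\Theta$,*
$$\Pr_R[Z_\theta(R)=0,\ RY_\theta=0]-\Pr_R[Z_\theta(R)=0,\ Y_\theta=0]=\sum_\iota\mathbb E_\xi\,\chi(\tau_{\iota,\xi}(\theta)).$$
*The sum is over the entries of $Y$. The string $\xi$ is uniform, and its length is $O(\ell^2)$ plus a constant times the length of $(Z,Y)$.*

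**Lemma 6 (Chain for a circuit).** *There is a chain of total cost $H\le112\,m\ell^4(D+1)$ from a known table to a table whose first bit is the output of the circuit. It has $O(Dm\ell)$ links, whose types and shapes are known. Every table has length $O(m\ell^3)$.*

**Lemma 7 (Gap).** *If the circuit outputs $0$, then $\mathcal V$ contains a pair $(1,s)$ with $s\in\{0,Q/2\}^{n_0}$ and $\|s\|_1=n_0/2$. If it outputs $1$, then $\|s\|_1\ge8n_0|t|$ for every $(t,s)\in\mathcal V$.*

**Lemma 8 ([6, 27, 28]).** *Rational arithmetic, iterated sums and products, and the powers, inverse and characteristic polynomial of a rational matrix have logspace-uniform circuits of polynomial size and polylogarithmic depth. They are therefore computable in polylogarithmic space. Conversely, a computation in space $S\ge\log N$ has circuits of depth $O(S^2)$.*

## B Proofs

### B.1 Proof of Lemma 4

Write $w=w^{(k)}$, $r=r(w)$, $r_t=r(v_t)$ and $q(v)=\frac\lambda2\|v\|^2$. Put
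$$\alpha_t=\frac{u_t}{|u_t|+\mu},\qquad\beta_t=\frac{r_t-2u_t+y_t}{T\rho}.$$
The updates give
$$y_t=u_t+T\rho\alpha_t,\qquad y_{t+1}=r_t+T\rho\beta_t,\qquad u_t-T\rho\alpha_t=r_t-T\rho\beta_t.$$
Applying $(a+b)^2-(a-b)^2=4ab$ twice, we get
$$\alpha_t(u_t-\bar r)-\beta_t(r_t-\bar r)=\frac{(y_t-\bar r)^2-(y_{t+1}-\bar r)^2}{4T\rho}.\tag{4}$$

Optimality of $v_t$ means $\lambda v_t+\mathbb E_\pi[\beta_tx]=0$. Hence
$$-\mathbb E_\pi[\beta_t(r_t-\bar r)]=\lambda v_t^T(v_t-\bar w)\ge q(v_t)-q(\bar w).$$
The definition of $\alpha_t$ gives
$$\alpha_t(u_t-\bar r)\ge|u_t|-\mu-|\bar r|+\frac{\mu|\bar r|}{|u_t|+\mu}.$$

Let $a$, $\tilde u$, $\tilde v$ and $\delta$ be the averages over $t$ of $|u_t|$, $u_t$, $v_t$ and $r_t-u_t$. Let $h=\mathrm{clip}_\Lambda(c)-\bar z$. Then $y_T=y_0+2T\delta$ and $y_0-\bar r=Tr+h$. The average over $t$ of the right side of (4) is therefore
$$-\frac{r\delta}\rho-\frac{\delta^2}\rho-\frac{h\delta}{T\rho}\ \le\ -\frac{r\delta}\rho-\frac{\delta^2}{2\rho}+\frac{h^2}{2T^2\rho}\ \le\ \rho-|r+\delta|+\frac{h^2}{2T^2\rho}.$$
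The last step uses $|r+\delta|\le((r+\delta)^2+\rho^2)/(2\rho)$ and $|r|\le\rho$.

Now average (4) over $t$, apply $\mathbb E_\pi$, and use Jensen's inequality:
$$\mathbb E_\pi\Big[a+|r+\delta|+\frac{\mu|\bar r|}{a+\mu}\Big]+q(\tilde v)-F(\bar w)\le\mathbb E_\pi\rho+\mu+\mathbb E_\pi\frac{h^2}{2T^2\rho}.$$
Add $\mu+q(w)-F(\bar w)$ to both sides. We have
$$2\rho^{(k+1)}=a+\mu+|r+\delta|\ge a+\mu,\qquad 2q(w^{(k+1)})\le q(w)+q(\tilde v),$$
so dividing by two gives (3). Finally, $r(w^{(k+1)})=\frac12(r+\delta+\tilde u)$ and $|\tilde u|\le a$, which proves the first assertion. ∎

### B.2 Proof of Theorem 2

We work with (1), where $\mathbb E_\pi|\bar z|^p\le1$, or $|\bar z|\le1$ if $p=\infty$. By the initialization and Lemma 4, every phase has $\rho^{(k)}\ge|r(w^{(k)})|+\mu_k/2$. In particular,
$$F(w^{(k)})-F(\bar w)\le\Psi_k.$$
If some $\Psi_k$ is negative, the returned point beats $\bar w$ and we are done. Otherwise we prove by induction that
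$$\Psi_k+\frac{\mu_k}3M_k\le8\mu_k.\tag{5}$$
Since $\mathbb E_\pi|\bar z|\le1$, we have $\Psi_0\le2$ and $M_0\le2$. This gives the base case.

Assume (5), so that $M_k\le24$. Put $h=\mathrm{clip}_\Lambda(c)-\bar z$ and split the coordinates in two.

- Where $|\bar z|\le\Lambda$, we have $|h|\le\min\{|\bar r|,2\Lambda\}$. Hence $h^2/\rho\le2\Lambda|\bar r|/\rho$.
- Where $|\bar z|>\Lambda$, which requires $p<\infty$, we have $h^2\le4\bar z^2\le4|\bar z|^p\Lambda^{2-p}$. Since $\rho\ge\mu/2$ and $\Lambda^{1-p}\le\mu$, this gives $h^2/\rho\le8\Lambda|\bar z|^p$.

Thus $\mathbb E_\pi[h^2/\rho]\le56\Lambda$. As $T^2\ge16\Lambda/\mu$, inequality (3) yields
$$\Psi_{k+1}+\frac{\mu_{k+1}}3M_{k+1}\le4\mu_k+\mu_k+\frac78\mu_k=8\mu_{k+1}-\frac{\mu_k}8.\tag{6}$$
This proves (5). At termination $\mu_k\le\epsilon/16$, so $\Psi_k\le\epsilon/2$, as required. Phase $k$ has $O(\mu_k^{-e_p})$ inner iterations, and the geometric sum is $O(\epsilon^{-e_p})$.

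It remains to treat finite precision. Only the phases entered with $\Psi_k\ge0$ matter, up to the first negative value, so later overflows can be truncated. In the phases that matter, $F(\bar w)\le F(0)+1$ and (5) holds. Hence $w^{(k)}$, $\rho^{(k)}$ and $1/\rho^{(k)}$ are bounded by $2^{\mathrm{poly}(NK)}$.

The map $y_t\mapsto y_{t+1}$ is a composition of two reflected proximal maps. It is therefore nonexpansive in the norm $(\mathbb E_\pi[y^2/\rho])^{1/2}$, and rounding errors within a phase only add up. Polynomially many bits thus give the outputs of a phase to any accuracy $2^{-\mathrm{poly}(NK)}$.

Round $\rho^{(k+1)}$ upward, so that it dominates both its exact value and the rounded iterate's residual plus $\mu_k/2$. This does not increase $M_{k+1}$, and the slack $\mu_k/8$ in (6) absorbs the change in $\Psi_{k+1}$. Each iteration has polylogarithmic depth by Lemma 8, with square roots computed by Newton's iteration. ∎

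### B.3 Proof of Lemma 5

Let $\xi=(\varsigma,R,U,V)$ be uniform, where $\varsigma$, $U$ and $V$ have the shapes of $Z$, $RY$ and $Y$. Write $R_a$ and $U_b$ for columns, which lie in $\mathbb F_2^\ell$. Number the entries $(a,b)$ of $Y$ as $1,\dots,k$. For $0\le\iota\le k$, define
$$\varphi_\iota=\langle\varsigma,Z_\theta(R)\rangle+\sum_{(a,b)\le\iota}\langle R_a,U_b\rangle(Y_\theta)_{ab}+\sum_{(a,b)>\iota}V_{ab}(Y_\theta)_{ab}\ \in\mathbb F_2.$$
The two sums together equal $\langle V,Y_\theta\rangle$ at $\iota=0$, and $\langle U,RY_\theta\rangle$ at $\iota=k$. By orthogonality of characters, the difference of probabilities in the lemma is
$$\sum_{\iota=1}^k\mathbb E_\xi\big[(-1)^{\varphi_\iota}-(-1)^{\varphi_{\iota-1}}\big].$$

Consider $\iota=(a,b)$, and fix all of $\xi$ except $R_a$, $U_b$ and $V_{ab}$. The expressions $\varphi_\iota$ and $\varphi_{\iota-1}$ differ only in the term for $(a,b)$. No other term involves $V_{ab}$, and no other term involves both $R_a$ and $U_b$. Since $Z_\theta$ is affine, their common part has the form
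$$\tau^0(\theta)+\langle R_a,\tau^1(\theta)\rangle+\langle U_b,\tau^2(\theta)\rangle.$$
The maps $\tau^0,\tau^1,\tau^2$ are linear in $\theta$ and are determined by the fixed part of $\xi$. Set
$$\tau_{\iota,\xi}(\theta)=\big(\tau^0(\theta),\ \tau^1(\theta),\ \tau^2(\theta),\ (Y_\theta)_{ab}\big)\in\mathbb F_2^{2\ell+2}.$$

If $(Y_\theta)_{ab}=0$, the two expressions coincide. If $(Y_\theta)_{ab}=1$, averaging over $V_{ab}$ makes $(-1)^{\varphi_{\iota-1}}$ vanish. Averaging $(-1)^{\varphi_\iota}$ over $U_b$ forces $R_a=\tau^2$, so its mean is $2^{-\ell}(-1)^{\tau^0+\langle\tau^1,\tau^2\rangle}$. In both cases the conditional mean of the difference is a function of $\tau_{\iota,\xi}(\theta)$, of magnitude at most $2^{-\ell}$. ∎

### B.4 Proof of Lemma 6

**Fingerprints.** Split the seed into two *banks*. Each consists of matrices $R_j^q$ with $q\in\{1,2,3\}$ and $1\le j\le m$. Fix one bank.

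Identify the pairs $(i,i')$ of circuit nodes with the leaves of a complete binary tree of height $m$. Given $g\in\mathbb F_2^W$ and coefficients $\kappa_{ii'}\in\mathbb F_2$, give the leaf $(i,i')$ three labels in $\mathbb F_2^\ell$:
$$a^1=g_i\mathbf e,\qquad a^2=g_{i'}\mathbf e,\qquad a^3=\kappa_{ii'}\mathbf e,$$
where $\mathbf e$ is the first unit vector. For a vertex $\nu$ at depth $j-1$, let $\hat a^q(\nu)\in\mathbb F_2^{2\ell}$ concatenate the labels of its two children, and set $a^q(\nu)=R_j^q\hat a^q(\nu)$.

The *fingerprint* $h(g)\in\mathbb F_2^{2\ell}$ is the pair $(a^1,a^2)$ at the root. It is a known linear function of $g$.

**Claim.** *Let $f$ be a polynomial of degree at most two with known coefficients, and let $Z$ be a table. Suppose that neither depends on the chosen bank. Then a chain of cost $28m\ell^3$ joins $(Z,h(g))$ and $(Z,f(g),h(g))$.*

To prove it, use $g_i^2=g_i$ to write $f(g)=\kappa_0+\sum\kappa_{ii'}g_ig_{i'}$. Define the tensors
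$$S_j=\sum_{\mathrm{depth}(\nu)=j}a^1(\nu)\otimes a^2(\nu)\otimes a^3(\nu),\qquad \hat S_j=\sum_{\mathrm{depth}(\nu)=j-1}\hat a^1(\nu)\otimes\hat a^2(\nu)\otimes\hat a^3(\nu).$$
They have the following properties.

- **(a)** $S_0$ is a known function of $h(g)$, because the third root label is known.
- **(b)** $S_{j-1}=(R_j^1\otimes R_j^2\otimes R_j^3)\hat S_j$, and $\hat S_j$ does not depend on these three matrices.
- **(c)** $S_j$ is the sum of the two diagonal blocks of $\hat S_j$.
- **(d)** The $(1,1,1)$ entry of $S_m$ is $f(g)+\kappa_0$.
- **(e)** The fingerprint and all the tensors are affine in each matrix of the bank separately. Indeed, $R_j^q$ occurs only in factor $q$, and at most once on any path to a leaf.

Appending a known function of the current string is a relabeling, and so is permuting its coordinates. Start from $(Z,h(g))$ and append $S_0$, using (a).

Suppose we have reached
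$$(Z,\ h(g),\ \hat S_1,\dots,\hat S_{j-1},\ S_{j-1}).$$
Remove $R_j^1$, $R_j^2$ and $R_j^3$ from the last component one at a time, flattening the tensor along the relevant mode. By (b) and (e), these are three hashing links. Their costs are $2\ell^3$, $4\ell^3$ and $8\ell^3$, and they replace $S_{j-1}$ by $\hat S_j$. Then append $S_j$, using (c).

After step $m$, use (d) to replace $Z$ by $Z'=(Z,f(g))$. The table $Z'$ also does not depend on the bank. We can therefore traverse the same chain backward with $Z'$ in place of $Z$, ending at $(Z',h(g))$. The total cost is $2\cdot14m\ell^3$, which proves the claim.

**The chain.** Let $g^{(k)}$ list the values of the nodes of depth at most $k$, with zeros elsewhere. Depths are computable in space $O(\log^2W)$. Hence $g^{(0)}$ is known, $g^{(k+1)}$ is a known quadratic function of $g^{(k)}$, and $g^{(k)}$ is a known linear function of $g^{(k+1)}$.

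Let $h_k$ be the fingerprint of $g^{(k)}$ in bank $k\bmod2$. Apply the claim $2\ell$ times, once for each bit of $h_{k+1}$, to join $h_k$ and $(h_k,h_{k+1})$. With the banks exchanged, $2\ell$ more applications join this pair and $h_{k+1}$. Each layer thus costs $112m\ell^4$.

Start at the known table $h_0$ and proceed to $h_D$. One last application of the claim adds the output bit. The stated bounds follow. ∎

### B.5 Proof of Lemma 7

Suppose the output is $0$. Take $t=1$ and let every measure be the point mass at its true value, $\Gamma(\omega)$ or $\theta^*(\omega^-)$. All constraints hold. Each of the $n_0/Q$ blocks has a single nonzero entry, equal to $Q/2$.

Suppose the output is $1$. Take any solution of the constraints and define
$$A(\Gamma)=\mathbb E_\omega\,z_{\Gamma,\omega}(\Gamma(\omega)).$$
This equals $t$ at the first table and $0$ at the last. By injectivity, a relabeling link preserves it.

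For a hashing link, constraint 3 and Lemma 5, applied to $\theta-\theta^*$, give
$$A(Z,RY)-A(Z,Y)=\sum_\iota\mathbb E_{\omega^-,\xi}\sum_\theta\zeta_{\omega^-}(\theta)\,\chi\big(\tau_{\iota,\xi}(\theta)-\tau_{\iota,\xi}(\theta^*)\big).$$
Group the inner sum by the value of $\tau_{\iota,\xi}(\theta)$. The magnitude of the difference is then at most
$$2^{-\ell}\sum_\iota\mathbb E_{\omega^-,\xi}\big\|(\tau_{\iota,\xi})_*\zeta_{\omega^-}\big\|_1.$$

There are $H$ pairs consisting of a hashing link and an entry $\iota$. Each contributes $n_0/(QH)$ blocks. Summing along the chain,
$$|t|\le2^{-\ell}\cdot\frac{QH}{n_0}\cdot\frac2Q\|s\|_1\le\frac{\|s\|_1}{8n_0}.\qquad∎$$

### B.6 Proof of Theorem 3

**The training problem.** Let $\Pi$ be the orthogonal projector onto
$$\mathcal U=\{(s,-s,t\mathbf 1):(t,s)\in\mathcal V\}\subseteq\mathbb R^{3n_0}.$$
For each coordinate vector $\mathbf e_i$ of $\mathbb R^{3n_0}$, create the two examples
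$$\big(\Pi\mathbf e_i,\ \pm(I-\Pi)\mathbf e_i\big).$$
There are $n=6n_0$ examples, all of unit norm, and $X^TX=\mathrm{diag}(2\Pi,2(I-\Pi))$. Set $\lambda=1/(2nQ)$. Then $\sigma^2=2/n$ and $\sigma^2/\lambda=4Q$.

Let $w=(w',w'')$, and write $\Pi w'=(s,-s,t\mathbf 1)$. Apply convexity to each pair of examples, and use the identity $(1-s)_++(1+s)_+=2+(|s|-1)_+$. The average loss is at least
$$\frac13\Big[2+\frac1{n_0}\sum_i(|s_i|-1)_++(1-t)_+\Big],\tag{7}$$
with equality when $w''=0$.

If the circuit outputs $1$, Lemma 7 gives, for every $w$,
$$\mathcal P(w)\ge\tfrac13\big[2+(8|t|-1)_++(1-t)_+\big]\ge\tfrac{23}{24}.$$

If it outputs $0$, take $\bar w=((s,-s,\mathbf 1),0)$ with $s$ from Lemma 7. Then (7) is at most $5/6$, and $\|\bar w\|^2=n_0(Q/2+1)\le n_0Q$. Hence $\mathcal P(\bar w)\le21/24$. Also $|X\bar w|_\infty\le Q$, and the mean absolute prediction is $2/3$, so $|X\bar w|_p\le Q^{1-1/p}$.

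Run the assumed algorithm, with $B=\lceil Q^{1-1/p}\rceil$ in case 2. Its result satisfies $\mathcal P(w)\le22/24$ exactly when the circuit outputs $0$. Since $(1-1/p)e_p=1/2$, its parallel time is $\tilde O(Q^{\eta/2})$ in both cases.

**Cost of the reduction.** By Lemma 6, each space $\Theta$ has dimension $O(m\ell^5)$. Thus $\mathcal U=\{Cz:Gz=0\}$ for integer matrices $C$ and $G$ of size $2^{O(m\ell^5)}$, whose entries are computable in space $\log^{O(1)}W$.

If a symmetric matrix $S$ has characteristic polynomial $x^kf(x)$ with $f(0)\ne0$, then $f(S)/f(0)$ is the projector onto its kernel. Apply this to $G^TG$ to obtain a projector $\Pi_0$, and then to $C\Pi_0C^T$ to obtain $I-\Pi$. By Lemma 8, the training problem has bit length $2^{O(m\ell^5)}$ and is computable in space $\log^{O(1)}W$.

Hard-wire this problem into the assumed algorithm and append the test $\mathcal P(w)>22/24$. The result is a new circuit with the same output as the original. By (2), for a constant $c\ge1$, it is computable in space $\log^cW$, and its size and depth satisfy
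$$\log W'\le\log W\cdot\log^c(D\log W),\qquad D'\le D^\eta\log^cW.\tag{8}$$

**Iterating the speedup.** We may assume $\eta\ge1/2$. Take a language in $\mathsf P$ and an input of length $N$. Construct, in logarithmic space, a circuit that decides this input, with $N\le W_0\le N^{O(1)}$.

Apply the transformation $J=\lceil\log\log N/\log(1/\eta)\rceil$ times, and put
$$\Xi=(\log N)^{2c(J+1)}=2^{O((\log\log N)^2)}.$$
For large $N$, induction on $j\le J$ gives
$$\log W_j\le(\log N)^{2c(j+1)},\qquad D_j\le D_0^{\eta^j}\,\Xi^{c/(1-\eta)}.$$
Indeed, these bounds imply $D_j\log W_j\le N^{O(1)}$. So the factor $\log^c(D_j\log W_j)$ in (8) is at most $(\log N)^{2c}$, and $D_{j+1}\le D_j^\eta\,\Xi^c$.

Since $D_0^{\eta^J}=O(1)$, the last circuit has depth $\Xi^{O(1)}$. Depth-first evaluation uses space $O(D_J\log W_J)$. Recomputing bits of the intermediate circuits on demand adds $O(J\,\Xi^c)$. The total space is $2^{O((\log\log N)^2)}$, which proves the first inclusion. Padding inputs to length $2^{N^{O(1)}}$ gives the second.

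**Randomized algorithms.** No point $w$ satisfies $\mathcal P(w)\le22/24$ when the circuit outputs $1$, so errors are one-sided. At each stage run $N+J$ independent copies of the algorithm and keep the best result. This preserves (8), with a larger $c$.

A union bound over the $J$ stages and the $2^N$ inputs gives failure probability at most $J2^{-J}<1$. So some fixed choice of the random bits works for all inputs of length $N$. Given these bits as advice, the computation above uses space $\Xi^{O(1)}$. Lemma 8 converts it to circuits of depth $\Xi^{O(1)}$. ∎
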